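# A Short Proof that Networks of Spiking Neurons Simulate Turing Machines in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass proved that, under weak assumptions on its response- and threshold-functions, one finite network of spiking neurons can simulate every $d$-tape Turing machine in real time, and that with real weights it can compute every function on binary strings. We give a short proof of this theorem. The whole configuration of the machine travels through the network as one volley of spikes, and one type of gate performs all arithmetic and all tests. No pacemaker, storage oscillators, synchronization modules or threshold circuits are needed. A variation of the proof shows that two of the assumptions can be dropped.

## 1 Introduction and Basic Definitions

The time difference between two spikes is a real number, so a finite network of spiking neurons can hold an unbounded amount of information. Maass, 1996, showed that such a network can also process this information as fast as a Turing machine, even if little is known about the shape of its postsynaptic potentials (for a survey see Šíma and Orponen, 2003). We know of no other proof of his theorem in this generality. Later universality results, such as those of Lagorce and Benosman, 2015, and Date et al., 2021, concern particular neuron models.

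In Maass's construction the data stay in oscillators, whose phases are measured against a pacemaker. A separate control, built from simulated threshold circuits, stops and restarts these oscillators. The timing of a control spike depends on the data, so it has to be corrected by a synchronization module. Further modules compare a phase with a constant, enlarge it, shrink it, and convert a weight into a phase.

Two changes remove most of this machinery. First, we let the data move. Every instruction of a program gets its own row of neurons. The state is given by *which* row fires, and the stored numbers by *when* its neurons fire. The outcome of a test only serves to suppress one of two copies of this volley, so its exact timing never matters. Second, we cut the excitatory potential down to its linear segments once and for all. Then one formula covers copying, multiplying, comparing, and loading a program from the weights.

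Several ingredients come from Maass, 1996: storing a stack in a phase, adding linear segments of potentials, cancelling their slopes for a comparison, hiding the rest of a potential by inhibition, double negation, duplicating neurons to reduce weights, and the use of a universal machine. Weighted sums of firing times appear in Maass, 1997. The treatment of stacks by affine maps goes back to Moore, 1990, and Siegelmann and Sontag, 1992. Our rows resemble the synfire chains of Abeles, 1991, and Lagorce and Benosman, 2015, also route spikes by inhibiting the unwanted path. Every fact about spiking neurons that we use is proved below.

**Definition of a Spiking Neuron Network (SNN).** An SNN is a finite directed graph of *neurons* and *synapses*, with designated input and output neurons and a *threshold-function* $\Theta:[0,\infty)\to(0,\infty]$. Each synapse $\langle u,v\rangle$ has a *weight* $w_{u,v}\ge0$ and a *response-function* $\varepsilon_{u,v}$, which vanishes on $(-\infty,0]$. The sets $F_u$ of firing times of the input neurons are given. Every other neuron $v$ has the *potential*

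$$P_v(t)=\sum_{\langle u,v\rangle}\ \sum_{s\in F_u}w_{u,v}\,\varepsilon_{u,v}(t-s).$$

It first fires at $\inf\{t:P_v(t)\ge\Theta(0)\}$. After firing at time $s$, it next fires at $\inf\{t>s:P_v(t)\ge\Theta(t-s)\}$.

**Definition of real-time simulation.** A machine receives inputs $x(0),x(1),\dots$ and answers with outputs $y(0),y(1),\dots$, each new input following directly on the previous output. It processes this sequence *in real time $r\ge1$* if every answer takes at most $r$ steps. A machine $M'$ *simulates $M$ in real time* if there is a constant $\gamma$ such that whatever $M$ processes in real time $r$, $M'$ processes in real time $\gamma r$. Every spike of an SNN counts as a step.

**Input- and Output-Conventions.** Besides its $d$ work tapes, a Turing machine has a read-only input tape and a write-only output tape. These two are binary and are renewed with each input.

As in Maass's proof, an SNN receives or emits a string $x\in\{0,1\}^*$ as a pair of spikes, one on each of two neurons. The second spike is later than the first by $2^{-c}\langle x\rangle$, where $c$ is a sufficiently large constant and

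$$\langle x\rangle:=0.x1\quad\text{(in binary).}$$

The final 1 distinguishes $x$ from $x0$. Maass writes the code without it, and subsection 2.6 covers that version too. The first input begins at time 0. Each later input begins one cycle after the previous output began, the cycle length $\pi$ being a constant of the network. As in Maass's article, an input spike may be delivered to several neurons at once. This is unavoidable when a single synapse is too weak to make a neuron fire.

**Structure of this Article.** Section 2 states and proves the theorem. Section 3, which is not needed for that proof, weakens the assumptions. Section 4 concludes.

## 2 Simulation of Turing Machines by Networks of Spiking Neurons

We use the **basic assumptions** of Maass, 1996. Constants $0\le\Delta_{\min}<\Delta_{\max}$ are given, as are an excitatory function $\varepsilon^E\ge0$ and an inhibitory function $\varepsilon^I\le0$. For each synapse we may choose a *delay* $\Delta\in[\Delta_{\min},\Delta_{\max}]$ and one of the response-functions $\varepsilon^E(t-\Delta)$ and $\varepsilon^I(t-\Delta)$. Write $\theta:=\Theta(0)$. There are positive constants $\tau_{ref}<\tau_{end}$, $\sigma_1<\sigma_2<\sigma_3$, $\tau_1<\tau_2<\tau_3$, $L$, $s_{up}$, $s_{down}$ such that:

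1. $0<\theta<\infty$ and $\Theta\ge\theta$. Moreover $\Theta=\infty$ on $(0,\tau_{ref})$ and $\Theta=\theta$ on $[\tau_{end},\infty)$.
2. $\varepsilon^E$ vanishes outside $(0,\sigma_3)$ and attains a maximum.
3. $\varepsilon^E(\sigma_1+t)=\varepsilon^E(\sigma_1)+s_{up}\,t$ for $|t|\le L$.
4. $\varepsilon^E(\sigma_2+t)=\varepsilon^E(\sigma_2)-s_{down}\,t$ for $|t|\le L$.
5. $\varepsilon^I$ is negative on $(0,\tau_3)$ and zero elsewhere. It is non-increasing on $[0,\tau_1]$ and non-decreasing on $[\tau_2,\tau_3]$.

The numbers $\theta,\varepsilon^E(\sigma_1),\varepsilon^E(\sigma_2),s_{up},s_{down}$ are assumed to be rational. Note that $\varepsilon^E(\sigma_1)$ and $\varepsilon^E(\sigma_2)$ are positive, by (3), (4) and $\varepsilon^E\ge0$.

**Theorem 2.1** (Maass, 1996). *Under the basic assumptions there is for every $d\in\mathbf N$ a finite SNN $\mathcal N_{TM}(d)$ with the following property. For each Turing machine $M$ with at most $d$ tapes, some choice of rational weights in $[0,1]$ makes $\mathcal N_{TM}(d)$ simulate $M$ in real time.*

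*Moreover, for each function $F:\{0,1\}^*\to\{0,1\}^*$, some choice of real weights in $[0,1]$ makes $\mathcal N_{TM}(2)$ compute $F$.*

The **proof** occupies subsections 2.1 to 2.6. The first three show that any finite nonnegative combination of translates of $\varepsilon^E$ and $\varepsilon^I$ can serve as a response-function. The last three use this freedom to build the network. We allow weights above 1 until the last step.

We may assume $\Delta_{\min}>0$, by shrinking the range of delays. The potentials before time $t+\Delta_{\min}$ then depend only on the spikes before time $t$, so the firing rule has exactly one solution for each input.

We take $2^{-c}$ as the unit of time, with $c$ so large that

$$L,\quad \tau_{ref},\quad \tau_1,\quad \tau_3-\tau_2\ \ \ge\ 6 .$$

This change of unit does not affect the rational number $s_{up}/s_{down}$.

### 2.1 Pulses and Masks

A *pulse* is a finite sum of *terms* $w\,\varepsilon(t-s)$ with $\varepsilon\in\{\varepsilon^E,\varepsilon^I\}$, $s\in\mathbf R$, and a coefficient $w\ge0$. A *mask* is a pulse whose terms are inhibitory and have integer coefficients.

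*Given $a\le b$ and $K>0$, there is a mask that is $\le-K$ on $[a,b]$ and whose terms vanish on $(-\infty,a-1]$. There is another that is $\le -K$ on $[a,b]$ and whose terms vanish on $[b+1,\infty)$.*

By (5) we have $\varepsilon^I\le\varepsilon^I(1)<0$ on $[1,2]$. So a large integer multiple of $\sum_{j=0}^{\lfloor b-a\rfloor}\varepsilon^I(t-a+1-j)$ is a mask of the first kind. The second kind is obtained symmetrically from the bound $\varepsilon^I\le\varepsilon^I(\tau_3-1)<0$ on $[\tau_3-2,\tau_3-1]$.

### 2.2 Delay Modules

*There is a $D_0>0$ such that for every $D\ge D_0$ some acyclic SNN with rational weights turns a single input spike at time $0$ into a single output spike at time $D$.*

Consider a chain $u_0\to u_1\to\cdots$ of excitatory synapses with weight $\theta/\varepsilon^E(\sigma_1)$ and delay $\Delta_{\min}$. Let $u_0$ fire once, at time 0. By induction each $u_k$ fires, and the first firing times $T_k$ satisfy

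$$T_k\le T_{k+1}\le T_k+\Delta_{\min}+\sigma_1 .$$

Also by induction, each $u_k$ fires only finitely often, since its potential has bounded support and its spikes are at least $\tau_{ref}$ apart.

Increasing a delay merely translates the spike trains further down the chain. So we can place the first spike of $u_k$ anywhere in $[T_k,\ T_k+k(\Delta_{\max}-\Delta_{\min})]$. For large $k$ consecutive intervals of this form overlap. Hence they cover a half-line $[D_1,\infty)$. Put $D_0:=D_1+\Delta_{\min}$.

Given $D\ge D_0$, take a chain whose last neuron $v$ first fires at time $D$. It remains to remove the later spikes of $v$. The potential of $v$ is bounded by some $K$ and vanishes after some time $b\ge D+2$. Take a mask that is $\le-K$ on $[D+2,b]$ and whose terms $w\,\varepsilon^I(t-s)$ all have $s\ge D+1$. For each term add a new chain from $u_0$ whose last neuron first fires at $s-\Delta_{\min}$. Join that neuron to $v$ by an inhibitory synapse of weight $w$ and delay $\Delta_{\min}$.

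The added potential vanishes up to time $D+1$. It is nowhere above the mask, since later spikes of the new chains only add inhibition. So $v$ still fires at $D$, is refractory on $(D,D+2]$, and has potential $\le0$ from then on.

### 2.3 Pulses as Response-Functions

Let $G$ be a finite directed graph with a pulse $f_{u,v}$ on each edge. For large $\pi$, let $G_\pi$ be the SNN on $G$ with weights 1 and response-functions $f_{u,v}(t-\pi)$.

*For arbitrarily large $\pi$ there is an SNN that obeys the basic assumptions, contains the neurons of $G$, and reproduces every run of $G_\pi$ in which the spikes of each neuron are at least $\pi/2$ apart. Its weights are the coefficients of the pulses, together with fixed rationals. Neither $\pi$ nor anything else in it depends on these coefficients.*

Choose $\pi_0$ so that $\pi_0+s-\Delta_{\min}\ge D_0$ for every term $w\,\varepsilon(t-s)$ of every $f_{u,v}$. Replace each such term by a separate path from $u$ to $v$, consisting of

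- $m$ delay modules with delay $D_0$,
- one delay module with delay $\pi_0+s-\Delta_{\min}$, and
- one synapse of type $\varepsilon$ with weight $w$ and delay $\Delta_{\min}$.

Put $\pi:=\pi_0+mD_0$. A spike of $u$ at time 0 then contributes $w\,\varepsilon(t-s-\pi)$ to $P_v(t)$, as required.

Only finitely many different delay modules occur, and they do not depend on $m$. Hence there is an $R$, independent of $m$, such that from time $R$ after its input spike onwards each module has all potentials equal to 0 and all thresholds equal to $\theta$. Take any $m$ with $\pi\ge2R$. In a run of the stated kind every spike finds each module at rest. So that run, together with the induced spikes in the modules, satisfies the firing rule of the new SNN, and is therefore its unique solution.

### 2.4 The Gate

Near $t=0$ the pulses $\theta\,\varepsilon^E(\sigma_1+t)/\varepsilon^E(\sigma_1)$ and $\theta\,\varepsilon^E(\sigma_2+t)/\varepsilon^E(\sigma_2)$ are linear. For $|t|\le L$ they equal $\theta+\kappa_+t$ and $\theta+\kappa_-t$, where $\kappa_+>0>\kappa_-$ and $\kappa_+/\kappa_-$ is rational. Choose $K$ and $b\ge2$ so that both pulses are at most $K$ and vanish outside $[-b,b]$. Add to each of them two masks that vanish on $[-1,1]$ and are $\le-K$ on $[2,b]$ and on $[-b,-2]$, respectively. We obtain pulses $g_+,g_-\le K$ with rational coefficients such that

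$$g_\pm(t)=\theta+\kappa_\pm t\ \ (|t|\le1),\qquad g_\pm(t)\le\theta+\kappa_\pm t\ \ (|t|\le3),\qquad g_\pm(t)\le0\ \ (|t|\ge2).$$

We also fix a mask $h$ that is $\le-K$ on $[-5,5]$.

**Rounds.** From now on we work in a network $G_\pi$ whose edges carry $h$ or nonnegative multiples of $g_\pm$. We take $\pi>\max(12,\tau_{end}+5)$ so large that all terms of all pulses vanish outside $[-\pi/4,\pi/4]$. For $-\pi/2\le t<\pi/2$ we call the time $n\pi+t$ *phase $t$ of round $n$*. Our network will maintain the following condition.

> $(*)$ Every spike has its phase in $W:=[-2,3]$. A spike that is sent along an edge carrying a multiple of $g_\pm$ has its phase in $[0,1]$.

Suppose that $(*)$ holds up to round $n$. Then the potential of a non-input neuron in round $n+1$ depends only on the spikes of round $n$, and it is $\le0$ outside $W$. When $W$ begins, the threshold has returned to $\theta$. Since $W$ is shorter than $\tau_{ref}$, the neuron fires at most once in this round, namely at the infimum of the phases in $W$ where its potential is $\ge\theta$. In particular $(*)$ keeps the spikes of each neuron at least $\pi-5\ge\pi/2$ apart, so subsection 2.3 applies.

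**Gates.** Let $a_0,\dots,a_k$ be real numbers, not all zero. A *gate* with these coefficients is a neuron $v$ with edges from neurons $u_0,\dots,u_k$. The edge from $u_i$ carries the pulse $w_i\,g_\pm$ with $w_i:=\lambda a_i/\kappa_\pm$, where we take $+$ if $a_i\ge0$ and $-$ otherwise. Thus $w_i\ge0$, and we fix $\lambda>0$ by requiring $\sum w_i=1$. The $w_i$ are rational if the $a_i$ are. If the $a_i$ are nonnegative with sum 1, then $w_i=a_i$.

Suppose that in some round each $u_i$ fires with a phase $\varphi_i\in[0,1]$, and that no other predecessor of $v$ fires. The potential of $v$ at phase $t$ of the next round is then

$$\sum_i w_i\,g_\pm(t-\varphi_i)\ \le\ \theta+\lambda\sum_i a_i(t-\varphi_i)\qquad\text{for }t\in W,$$

with equality for $t\in[0,1]$. This gives the two facts on which the simulation rests.

> **(a)** If $\sum a_i=1$ and $\sum a_i\varphi_i\in[0,1]$, then $v$ fires with phase $\sum a_i\varphi_i$.
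>
> **(b)** If $\sum a_i=0$, then $v$ fires, somewhere in $W$, if and only if $\sum a_i\varphi_i\le0$.

We say that $v$ *copies* $u$ if the edge $\langle u,v\rangle$ carries $g_+$. By (a), $v$ then repeats a spike of $u$ one round later with the same phase, provided that its other predecessors are silent. We say that $z$ *vetoes* $v$ if the edge $\langle z,v\rangle$ carries $h$. A spike of $z$ anywhere in $W$ lowers the potential of $v$ by at least $K$ throughout $W$ in the next round. It therefore prevents $v$ from copying.

### 2.5 Simulation of a Register Program

A *register program* has registers $\varphi_0,\dots,\varphi_k$, where $k\ge3$, whose values must stay in $[0,1]$. The registers $\varphi_0=0$ and $\varphi_1=1$ never change. Initially $\varphi_2$ holds the first input, and $\varphi_3,\dots,\varphi_k$ are 0. There are finitely many instructions, of three kinds:

- *Assignment:* set $\varphi_j:=\sum a_i\varphi_i$, where $\sum a_i=1$, and go to $q'$.
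- *Test:* if $\sum a_i\varphi_i\le0$, where $\sum a_i=0$ and some $a_i\neq0$, go to $q''$; otherwise go to $q'\ne q''$.
- *Exchange:* output $\varphi_3$, read the next input into $\varphi_2$, and go to $q''$.

There is exactly one exchange, and its successor is not the first instruction.

A *row* is a tuple of $k+1$ neurons. One row copies another componentwise, and to veto a row is to veto all its neurons. Each instruction $q$ gets its own row $(q_0,\dots,q_k)$, which we also call $q$. The network *is at $q$* in a round if each $q_i$ fires with phase $\varphi_i$ and no other neuron of $G$ fires.

**The switch.** Given a neuron $z$, rows $Y,Z$ and instructions $q'\ne q''$, we add two new rows $B,C$, wired as follows:

| row | copies | is vetoed by |
|---|---|---|
| $B$ | $Y$ | $z$ |
| $C$ | $Z$ | |
| $q'$ | $B$ | |
| $q''$ | $C$ | $B_0$ |

If $Y$ fires and $z$ is silent, then $B$ fires in the next round. One round later $q'$ fires with the phases of $Y$, while $q''$ is vetoed, whichever neurons of $Z$ have fired. If instead $z$ and $Z$ fire along with $Y$, then $B$ is silent. After two rounds $q''$ fires with the phases of $Z$, while $q'$ is silent.

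**Assignment $q$.** The neuron $q'_j$ is a gate on the row $q$ with coefficients $a_i$. Every other $q'_i$ copies $q_i$. By (a) the network is at $q'$ one round later, with the correct phases.

**Test $q$.** A new neuron $z$ is a gate on the row $q$ with coefficients $a_i$, and a new row $A$ copies $q$. We attach a switch with $Y=Z=A$. By (b) the network is at the correct successor three rounds later.

**Exchange $q$, and the start.** The output neurons are $q_0$ and $q_3$. Let $\iota_0,\iota_1$ be the input neurons. An input $\varphi$ makes them fire with phases 0 and $\varphi$, either in round 0 or in the round after an output. An edge from $\iota_0$ with the pulse $g_+(t-1)$ acts exactly like a copy of a neuron that fires with phase 1. We treat it as such, and call that neuron $\iota_0^+$. Let a new row $A$ copy $q$, and attach a switch with

$$z=A_0,\qquad Y=(\iota_0,\iota_0^+,\iota_1,\iota_0,\dots,\iota_0),\qquad Z=(A_0,A_1,\iota_1,A_3,\dots,A_k).$$

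Here $q'$ is the first instruction and $q''$ is the successor of $q$.

At the first input $A_0$ is silent, so in round 2 the network is at $q'$ with the initial register values. Every later input arrives in a round in which $A$ fires, so the network continues at $q''$ with the new value of $\varphi_2$. To make the network fall silent if no further input arrives, we add one neuron that copies $A_0$, is vetoed by $\iota_0$, and vetoes $q''$.

Several instructions may lead to the same row. This does no harm, since only the edges belonging to the current instruction carry spikes. Condition $(*)$ is maintained, because only the gates of tests can fire outside $[0,1]$, and they send nothing but vetoes. By induction, *the network executes the program, using at most three rounds per instruction.*

### 2.6 Construction of $\mathcal N_{TM}(d)$

**Stacks.** A register $\varphi$ stores a binary stack $x$, read from the top, as $\langle x\rangle$. We also admit infinite stacks in which both digits occur infinitely often, and put $\langle x\rangle:=0.x$ for these. In all cases

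$$0<\langle x\rangle<1\qquad\text{and}\qquad\langle bx\rangle=\frac{b+\langle x\rangle}2\quad\text{for }b\in\{0,1\}.$$

So $\varphi<1/2$ if the top bit is 0, $\varphi>1/2$ if it is 1, and $\varphi=1/2$ if the stack is empty. The two tests $\pm(2\varphi-\varphi_0-\varphi_1)\le0$ distinguish these cases. Pushing $b$, popping a top bit $b$, and clearing the stack are the assignments

$$\varphi:=\tfrac12(\varphi+\varphi_b),\qquad\varphi:=2\varphi-\varphi_b,\qquad\varphi:=\tfrac12(\varphi_0+\varphi_1).$$

(The code $0.x$ without the final 1 represents $x$ followed by zeros. For it, pushing and popping are the same, the top bit is 1 exactly if $\varphi\ge1/2$, and clearing is $\varphi:=\varphi_0$.)

**The program.** We use the standard universal machine $U$ for Turing machines $M$ with at most $d$ work tapes (see Hopcroft and Ullman, 1979). It keeps a self-delimiting code $e_M$ of the transition table on an extra tape, where it also marks the current state. It stores the work symbols of $M$ as binary blocks of equal length, which we choose to contain both digits. A step of $M$ costs one table look-up and at most $d$ block operations, hence $O_M(1)$ steps.

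Represent each tape of $U$ by two stacks, for its left and right half. Then $U$ becomes a register program. Let $\varphi_2$ be the right half of the input tape and $\varphi_4$ the right half of the first work tape. The program begins by clearing the other stacks and executing

$$\varphi_4:=(1-p)\,\varphi_0+p\,\varphi_1 ,$$

which loads a parameter $p\in(0,1)$. It moves a code $e_M$ from the top of this stack to the extra tape, and then simulates $M$. Whenever $M$ completes an output, the program pushes it onto the empty stack $\varphi_3$, last bit first, and executes the exchange. It then clears $\varphi_3$, the output tape and the left half of the input tape, and resumes.

Apply subsections 2.5 and 2.3 to this program. The resulting SNN depends on $p$ only through its weights. Each weight has the form $w$, $pw$ or $(1-p)w$ with a fixed rational $w$. Let $N$ be an integer above all these $w$. Replace each neuron by $N$ duplicates, and each synapse by the $N^2$ synapses between the duplicates, with the weight divided by $N$. Every duplicate has the same potential and spikes as its original, and all weights now lie in $[0,1]$. This network, with one duplicate of each output neuron as output, is $\mathcal N_{TM}(d)$.

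**Rational weights.** Given $M$, take the rational number $p=\langle e_M\rangle$. If $M$ answers within $r$ steps, its answer has at most $r$ bits. So the program answers within $O_M(r)$ instructions, and the network within $O_M(r)$ rounds. Since the network is finite and $\tau_{ref}>0$, each round contains a bounded number of spikes. Hence $\mathcal N_{TM}(d)$ simulates $M$ in real time.

**Real weights.** Given $F$, let $M$ be a machine that expects on its one work tape an infinite list of all pairs $(x,F(x))$. It searches the list for its input, outputs the corresponding value, and rewinds. Let $e$ be the block code of this list, and take $p=\langle e_Me\rangle$. Once $e_M$ has been removed from $\varphi_4$, the list remains on the work tape. Hence $\mathcal N_{TM}(2)$ computes $F$. This proves Theorem 2.1. ∎

Since $\varphi_0=0$, the coefficient $a_0$ of an instruction can be chosen freely, and so the conditions on $\sum a_i$ are no restriction. Since $\varphi_1=1$, constant terms are available too. The proof therefore also yields the operations on real numbers for which Maass, 1996, section 3, builds separate modules.

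**Corollary 2.2** *Under the basic assumptions, every finite program of affine assignments and affine tests, on registers whose values stay in $[0,1]$, can be simulated in real time by a finite SNN.*

## 3 A Variation with Weaker Assumptions

The falling segment of $\varepsilon^E$ was used only for tests and for popping. Both can be done without it. The influence of the shape of the potentials is the subject of Maass and Ruf, 1999. We have not compared the following variation with their constructions, and we claim no priority for it.

**Theorem 3.1** *Theorem 2.1 remains true without condition (4) and without the rationality assumptions.*

**Proof.** Move $\sigma_1$ slightly within the rising segment, reducing $L$, so that $\theta/\varepsilon^E(\sigma_1)$ is rational. The delay modules and $g_+$ then have rational weights and coefficients. Copies, vetoes and assignments with nonnegative coefficients work as before.

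*Comparisons.* Take a mask $h'$ that vanishes on $(-\infty,-1]$ and is $\le-K$ on $[0,3]$. Call a number $s\le1$ *good* if $g_+(t)+h'(t+s)\ge\theta$ for some $t$. Such a witness $t$ must satisfy $0\le t<2$, and hence $t+s<0$. So good numbers are negative. Every $s\le-1$ is good, with witness 0.

If $s$ is good with witness $t$, and $-1\le s'<s$, then $t':=t+s-s'$ satisfies $0\le t<t'<1$. Thus $g_+(t')>g_+(t)$, and $t'$ is a witness for $s'$. The good numbers therefore form a half-line with a right endpoint $\alpha\in[-1,0]$.

Give a neuron $z$ two incoming edges, with the pulses $g_+(t)$ and $h'(t+\alpha)$. If they carry spikes with phases $\varphi,\varphi'\in[0,1]$, then $z$ fires exactly if $\varphi-\varphi'+\alpha$ is good. This tests $\varphi\le\varphi'$ if $\alpha$ is good, and $\varphi<\varphi'$ otherwise. Either test, applied in both orders, distinguishes $<$, $=$ and $>$.

*Stacks.* Instead of doubling a phase, we halve the interval in which it is measured. Store a stack $x$ in three registers $\psi_0<\varphi<\psi_1$ with

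$$\varphi=\psi_0+\langle x\rangle(\psi_1-\psi_0).$$

To read the top, compare $\varphi$ with $\frac12(\psi_0+\psi_1)$. To push $b$, set $\varphi:=\frac12(\varphi+\psi_b)$. To pop $b$, set $\psi_{1-b}:=\frac12(\psi_0+\psi_1)$. Whenever a stack is cleared, loaded or given an input, reset $(\psi_0,\psi_1)$ to $(0,1)$. The output stack is never popped, so its register $\varphi$ holds the correct code at each exchange. The rest of subsection 2.6 is unchanged. ∎

## 4 Conclusion

Once sums of shifted potentials are available as response-functions, Maass's theorem follows from one gate and one switch. The gate computes an affine function of firing times or tests its sign. The switch sends a volley of spikes along one of two paths without disturbing their phases. Like the original construction, ours relies on exact timing, and we have not tried to minimize the number of neurons.
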